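\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Con}{\mathcal{C}_\theta}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}_\epsilon}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{The best possible accuracy of corrected phase-type approximations\\ for MAP/G/1 queues with a Pareto component}
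\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction $\epsilon$ of the service times in a MAP/G/1 queue is heavy-tailed, corrected phase-type approximations describe the workload by terms that contain phase-type variables and at most one heavy-tailed variable. We determine how accurate any formula of this kind can be when the heavy-tailed component is Pareto with tail index $\alpha+1$. We allow $n$ phases, up to $k$ heavy-tailed variables per term, and arbitrary real coefficients. Unless $\alpha$ is a fraction whose reduced denominator lies between $2$ and $k+1$, the least absolute error is
\[
\epsilon^{k+1}\exp\big(-(\pi+o(1))\,(k+1)\sqrt{(k+2)\alpha n}\,\big),\qquad n\to\infty,
\]
uniformly in $\epsilon$ as long as the load stays away from one. Under the same conditions we find the corresponding rate for the uniform relative error. We also show that, for $k=1$, formulas of the simplified type need asymptotically at least three times as many phases. For the excluded values of $\alpha$ the error decays much faster in $n$.
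\end{abstract}

\section{Introduction}

The workload distribution of a single server queue is rarely available in closed form, and its numerical study largely rests on approximations. If customers arrive according to a Markovian Arrival Process (MAP) and have phase-type service times, the distribution is explicit. For heavy-tailed service times one can therefore fit a phase-type distribution \cite{FW}. The number of phases that suffices for a prescribed absolute error is studied, for Poisson arrivals, in \cite{VAVZacc}. No such fit has a small relative error, because its tail decays exponentially.

Vatamidou, Adan, Vlasiou and Zwart proposed a remedy, first for Poisson arrivals \cite{VAVZrisk} and then for MAPs \cite{VAVZ}. They let a service time be heavy-tailed with probability $\epsilon$ and of phase type otherwise, expand the workload distribution in $\epsilon$, and keep two terms. The resulting \emph{corrected phase-type approximation} is a linear combination of probabilities that involve phase-type variables and at most one heavy-tailed variable. It is exact to first order in $\epsilon$, and a relative error $O(\epsilon)$ at the tail is announced in \cite{VAVZ}. That paper also recommends a \emph{simplified} version, which omits one family of terms. The method has since been extended to Gerber--Shiu functions \cite{GA,PV}, and the full series has been used for simulation \cite{ABV}. In these works the expansion dictates the phase-type ingredients. This leaves open how much could be gained by choosing them differently, or by using more of them.

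In this paper we answer this question for a Pareto component with tail index $\alpha+1$. We optimize over all formulas with $n$ phases and at most $k$ heavy-tailed variables per term. Outside an explicit discrete set of values of $\alpha$, we prove matching lower and upper bounds for the absolute error, with the exact constant in the exponent. For the case $k=1$ of \cite{VAVZ}, and $\alpha\ne\frac12,\frac32,\dots$, the results are as follows.
\begin{itemize}
\item The least absolute error is $\epsilon^2\exp(-(\pi+o(1))\sqrt{12\alpha n})$. Thus no fixed number of phases improves on the order $\epsilon^2$, and the order $\epsilon^3$ requires asymptotically $\log^2(1/\epsilon)/(12\pi^2\alpha)$ phases.
\item The least uniform relative error is $\epsilon^{1+o(1)}$ for large fixed $n$ and $\epsilon\to0$. It is $\exp(-(\pi+o(1))\sqrt{6\alpha n})$ for fixed $\epsilon$ and $n\to\infty$.
\item Without the terms that the simplified version omits, the constant $12$ drops to at most $4$.
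\end{itemize}
The constants do not depend on the arrival process or on the load.

We briefly explain the idea of the proofs. The transform $f$ of the stationary-excess Pareto distribution has a branch point at the origin. The transform of an approximation is a polynomial of degree $k$ in $f$ with single-valued coefficients. A divided difference over $k+2$ consecutive branches of $f$ annihilates every such polynomial, but not the workload transform. Hence the error is large on one of these branches. A Gaussian mean value formula carries this information back to the right half-plane, and the loss in this step gives the lower bound. For the upper bound, we interpolate the workload transform on every block of $k+1$ consecutive branches and average the interpolants with Gaussian weights.

The closest related results concern $k=0$. Root-exponential rates in rational approximation go back to Newman \cite{Newman}, and Stahl \cite{Stahl} found the precise asymptotics for $x^\alpha$. Darrow \cite[Theorem~3.2]{Darrow} recently proved that the best sum of $n$ real exponentials approximates $t^{-\alpha}$ on $[1,\infty)$ with error $\exp(-\pi\sqrt{2\alpha n}+O(\log n))$, confirming a prediction of Braess and Hackbusch \cite{BH}. Our constant for $k=0$ is the same, and our contribution is the case $k\ge1$, for which we know of no earlier lower bound over a class of formulas. The linearly tapered density of poles that we use is familiar from $k=0$ \cite{TNW,Darrow}. Our bound for simplified formulas shares with \cite[Theorem~3.1]{Darrow} the use of a positive test integral, Jensen's inequality and an average over scales. Studying a linear form in $1,f,\dots,f^k$ on several sheets is a standard idea in Hermite--Pad\'e approximation \cite{Nuttall}.

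Section~\ref{s.model} introduces the queue and the class of approximations. Section~\ref{s.main} contains the main results. Section~\ref{s.exc} treats the exceptional values of $\alpha$ and the test distribution of \cite{VAVZ}, and Section~\ref{s.con} concludes. Appendix~\ref{a.A} develops the approximation theory that we need, and Appendix~\ref{a.B} gives the remaining proofs. A running example illustrates the formulas.

\section{Presentation of the model}\label{s.model}

Customers arrive according to a MAP with irreducible intensity matrix $\bD=\bD^{(1)}+\bD^{(2)}$, where the transitions in $\bD^{(2)}$ bring an arrival. Let $\bpi$ be the stationary vector of $\bD$, let $\be$ be the column vector of ones, and assume that $\lambda=\bpi\bD^{(2)}\be>0$. The service times are i.i.d., independent of the arrivals, with distribution
\[
G_\epsilon=(1-\epsilon)F_p+\epsilon F_h,\qquad 1-F_h(t)=(1+t)^{-\alpha-1},\quad \alpha>0,
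\]
where $F_p$ is of phase type. Any other scale parameter of $F_h$ is obtained by changing the unit of time. The two means are $\mu_p$ and $\mu_h=1/\alpha$, and the load is $\rho_\epsilon=\lambda((1-\epsilon)\mu_p+\epsilon\mu_h)$. We fix $\epsilon_0\in(0,1]$ such that $\rho_\epsilon<1$ on $[0,\epsilon_0]$, and we always take $0<\epsilon\le\epsilon_0$.

Let $(V_\epsilon,J)$ be the stationary workload and phase. For a fixed column vector $\bom\ge0$ with $\bpi\bom=1$, we wish to approximate
\[
\psi_\epsilon(t)=\sum_i\omega_i\,\pr(V_\epsilon>t,\ J=i).
\]
The choice $\bom=\be$ gives the workload, $\bom=\bD^{(2)}\be/\lambda$ gives the waiting time, and a multiple of a unit vector gives the workload in one state.

Throughout, $k\ge0$ is a fixed integer. The letters $c,C$ denote positive constants that do not depend on $\epsilon$ or $n$ and may change from line to line.

\subsection{Preliminaries}

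Write $\Lap g(s)=s\int_0^\infty e^{-st}g(t)\,dt$, and let a tilde denote a Laplace--Stieltjes transform (LST). By the matrix Pollaczek--Khinchine formula \cite{Ram,Luc},
\begin{equation}\label{e.PK}
\widetilde w_\epsilon(s):=1-\Lap\psi_\epsilon(s)=s\,\by\big(s\bI+\bD^{(1)}+\widetilde G_\epsilon(s)\bD^{(2)}\big)^{-1}\bom ,
\end{equation}
where $\by\ge0$ is a row vector with $\by\be=1-\rho_\epsilon$.

Let $C^e$ be the stationary-excess heavy-tailed service time, so that $\pr(C^e>t)=(1+t)^{-\alpha}$, and let $f$ be its LST. Put $\alpha_0=\min(\alpha,1)/2$.

\begin{lemma}\label{l.f}
The function $f$ is analytic off $(-\infty,0]$, where $|f(s)|\le C/(1+|s|)$. There is a real polynomial $f^\circ$ with $f^\circ(0)=1$ such that, for $|s|\le1/2$,
\[
|f(s)-f^\circ(s)|\le C|s|^\alpha\log(1/|s|),\qquad |f(s)-1|\le C|s|^{\alpha_0}.
\]
The function $f(e^z)$, $|\Im z|<\pi$, extends to an entire function $f_0$. The branches $f_m(z)=f_0(z+2\pi im)$ satisfy
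\begin{equation}\label{e.jump}
f_{m+1}(z)-f_m(z)=-\frac{2\pi i}{\Gamma(\alpha)}\,e^{(2m+1)\pi i\alpha}\exp(\alpha z+e^z),\qquad m\in\mathbb Z .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{a.B}. \end{proof}

By \eqref{e.jump}, any $k+2$ consecutive branches are distinct exactly when $\sum_{l=0}^{j-1}e^{2\pi i\alpha l}\ne0$ for $j=1,\dots,k+1$. This is the following condition.

\begin{definition}
The number $\alpha$ is \emph{$k$-regular} if it is not a fraction whose denominator in lowest terms belongs to $\{2,\dots,k+1\}$.
\end{definition}

Integers and irrational numbers are $k$-regular for every $k$. Next we split off the part of the workload transform that has degree at most $k$ in $f$.

\begin{lemma}\label{l.dec}
We have $\widetilde w_\epsilon=T+\epsilon^{k+1}r$, with $T=\sum_{j=0}^kT_jf^j$ and $r(s)=\R(s,f(s))$, where $T_j(s)$ and $\R(s,\zeta)$ are real rational functions that depend on $\epsilon$. There are positive constants $n_0$, $b$, $r_0\le1/2$, $R_0\ge2$ and $\tau_0\le1/2$, independent of $\epsilon$, such that the following holds with
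\[
\Omega=\{|s|\le r_0\}\cup\big\{\,\big||\arg s|-\pi/2\big|\le\tau_0\big\}\cup\{|s|\ge R_0\}.
\]
\begin{enumerate}
\item[(a)] The $T_j$ have a common denominator of degree at most $n_0$ and are bounded by $C$ on $\Omega$. The function $r$ is analytic and bounded by $C$ on $\Omega\setminus(-\infty,0]$.
\item[(b)] The function $\R$ is analytic and bounded by $C$ for $|s|\le b$, $|\zeta-1|\le b$, and $|\partial_\zeta^{k+1}\R(0,1)|\ge c$.
\item[(c)] If $x>0$ and $-x\in\Omega$, then $|r(-x+i0)-r(-x-i0)|\le Cx^\alpha e^{-x}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{a.B}. \end{proof}

\paragraph{Running example.} Take Poisson arrivals, $\alpha=1$ and $k=1$. With $s=e^z$, the branches are $f_m=f_0+2\pi i m\,se^s$. Let $\chi(s)=1-(1-\epsilon)\lambda\mu_p\widetilde F^e_p(s)$, where $F_p^e$ is the stationary-excess distribution of $F_p$. Then
\[
\widetilde w_\epsilon=\frac{1-\rho_\epsilon}{\chi-\epsilon\lambda f},\qquad
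T=(1-\rho_\epsilon)\Big(\frac1\chi+\frac{\epsilon\lambda f}{\chi^2}\Big),\qquad
r=\frac{(1-\rho_\epsilon)\lambda^2f^2}{\chi^2(\chi-\epsilon\lambda f)} .
\]

\subsection{The class of corrected phase-type approximations}

Let $Z=Y+C_1^e+\dots+C_j^e$, where $Y$ is of phase type, and let $E$ be exponential with rate $\xi$, all variables being independent. The approximations of \cite{VAVZ} are linear combinations of terms
\begin{equation}\label{e.terms}
\pr(Z>t)\qquad\text{and}\qquad\pr(t<Z<t+E)
\end{equation}
with $j\le1$. The simplified approximation keeps only terms of the first kind. The images of \eqref{e.terms} under $\Lap$ are $1-\widetilde Z(s)$ and $s(\widetilde Z(\xi)-\widetilde Z(s))/(s-\xi)$, where $\widetilde Z=\widetilde Yf^j$. Thus the phases of $Y$ produce poles of the coefficients in the left half-plane, and $E$ produces one in the right half-plane.

\begin{definition}
The class $\A_{k,n}$ consists of the real continuous functions $\varphi$ on $(0,\infty)$ whose Laplace transform converges absolutely for $\Re s>0$ and satisfies
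\[
Q(s)\,\Lap\varphi(s)=\sum_{j=0}^kP_j(s)f(s)^j
\]
for some real polynomials $Q\not\equiv0,P_0,\dots,P_k$ of degree at most $n$. We call $n$ the \emph{number of phases}. The \emph{simplified} class $\mathcal S_{k,n}$ consists of those $\varphi$ for which $Q$ can be chosen without zeros in $\Re s>0$.
\end{definition}

Every phase-type survival function of order $n$ lies in $\mathcal S_{0,n}$. A linear combination of terms \eqref{e.terms} with $j\le k$ and $n$ phases in total lies in $\A_{k,n}$. It lies in $\mathcal S_{k,n}$ if all terms are of the first kind. By \cite[Proposition~3.6]{VAVZ}, the corrected replace approximation lies in $\A_{1,n}$ for some $n$ independent of $\epsilon$. The classes increase with $k$ and $n$, and $\A_{k,n}+\A_{k,n'}\subset\A_{k,n+n'}$. Like the approximations of \cite{VAVZ}, their members are not required to be survival functions.

We construct members of $\A_{k,n}$ by contour integration. For $\theta\in(\pi/2,\pi/2+\tau_0]$, let $\Con$ consist of the two rays $\arg s=\pm\theta$, oriented upwards. If $u$ is bounded on $\Con$ and $u(s)-u(0)=O(|s|^{\alpha_0})$, put
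\[
\Inv u(t)=\frac1{2\pi i}\int_{\Con}e^{st}\,\frac{u(0)-u(s)}{s}\,ds,\qquad t>0 .
\]

\begin{lemma}\label{l.inv}
We have $\Inv\widetilde w_\epsilon=\psi_\epsilon$. If $u=\sum_{j=0}^ku_jf^j$, where the $u_j$ are real rational functions that are bounded on $\Con$ and have a common denominator of degree at most $n$, then $\Inv u\in\A_{k,n}$.
\end{lemma}
\begin{proof} See Appendix~\ref{a.B}. \end{proof}

\section{Best possible accuracy}\label{s.main}

In this section we give the least absolute error and the least relative error in $\A_{k,n}$, and then a lower bound for the simplified class. The approximation may depend on $\epsilon$ and on all other parameters in any way.

\subsection{Absolute error}

It costs nothing to include a weight. For $0\le\gamma<(k+1)\alpha$ put
\[
\beta=(k+1)\alpha-\gamma,\qquad \|g\|_\gamma=\sup_{t>0}(1+t)^\gamma|g(t)|,\qquad
E^\gamma_{k,n}(\epsilon)=\inf_{\varphi\in\A_{k,n}}\|\psi_\epsilon-\varphi\|_\gamma .
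\]
The absolute error corresponds to $\gamma=0$.

\begin{theorem}\label{t.main}
If $\alpha$ is $k$-regular, then as $n\to\infty$, uniformly in $\epsilon\in(0,\epsilon_0]$,
\[
E^\gamma_{k,n}(\epsilon)=\epsilon^{k+1}\exp\Big(-(\pi+o(1))\sqrt{(k+1)(k+2)\beta n}\Big).
\]
The upper bound holds for every $\alpha>0$.
\end{theorem}
\begin{proof} See Appendix~\ref{a.B}. \end{proof}

Since the error is non-increasing in $n$, we obtain the following.

\begin{corollary}\label{c.phases}
Let $\alpha$ be $k$-regular. For every $n$ we have $\inf_\epsilon\epsilon^{-k-1}E^0_{k,n}(\epsilon)>0$. The least $n$ with $E^0_{k,n}(\epsilon)\le\delta\epsilon^{k+1}$ is asymptotic to
\[
\frac{\log^2(1/\delta)}{\pi^2(k+1)^2(k+2)\alpha}
\]
as $\delta\to0$, uniformly in $\epsilon$.
\end{corollary}

A heavy-tailed variable therefore helps in two ways. It gives a factor $\epsilon$, as the perturbation series suggests. It also makes the phases more effective, even when $\epsilon$ is not small. For fixed $\epsilon$ and $2$-regular $\alpha$, the numbers of phases needed with $k=0,1,2$ are asymptotically in the ratio $1:\frac16:\frac1{18}$.

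\subsection{Relative error}

To pass to relative errors we need the size of the tail, uniformly in $\epsilon$.

\begin{lemma}\label{l.tail}
For all $t>0$, we have $c\,\epsilon(1+t)^{-\alpha}\le\psi_\epsilon(t)\le C\big(e^{-ct}+\epsilon(1+t)^{-\alpha}\big)$.
\end{lemma}

\begin{theorem}\label{t.rel}
Let $k\ge1$, let $\alpha$ be $k$-regular, and put $H=\pi\sqrt{k(k+1)(k+2)\alpha}$. For every $\eta>0$ there is $n_1$ such that, for $n\ge n_1$ and $\epsilon\in(0,\epsilon_0]$,
\[
\epsilon^k e^{-(H+\eta)\sqrt{n+\log(1/\epsilon)}}\le\inf_{\varphi\in\A_{k,n}}\ \sup_{t>0}\Big|\frac{\varphi(t)}{\psi_\epsilon(t)}-1\Big|\le\epsilon^ke^{-(H-\eta)\sqrt n}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{a.B} for the lemma and the theorem. \end{proof}

For fixed $n$ the lower bound is $\epsilon^{k+o(1)}$. In particular, if $\alpha$ is $1$-regular, no formula with one heavy-tailed variable and a bounded number of phases has uniform relative error $O(\epsilon^a)$ with $a>1$. This statement concerns the supremum over $t$, not the limit as $t\to\infty$.

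\subsection{Simplified approximations}

The terms $\pr(t<Z<t+E)$ contribute little in the numerical study of \cite{VAVZ}. Once the coefficients are optimized, however, they are needed.

\begin{theorem}\label{t.simple}
Let $k$ be odd and let $\alpha$ be $k$-regular. As $n\to\infty$, uniformly in $\epsilon\in(0,\epsilon_0]$,
\[
\inf_{\varphi\in\mathcal S_{k,n}}\|\psi_\epsilon-\varphi\|_\gamma\ge\epsilon^{k+1}\exp\Big(-(\pi+o(1))\sqrt{k(k+1)\beta n}\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{a.B}. \end{proof}

For odd $k$, simplified formulas thus need asymptotically at least $(k+2)/k$ times the number of phases in Corollary~\ref{c.phases}. We do not prove a matching upper bound for this class.

\paragraph{Running example (continued).} Up to factors $e^{o(\sqrt n)}$, the least absolute error with $n$ phases is $\epsilon e^{-\pi\sqrt{2n}}$ without a correction and $\epsilon^2e^{-\pi\sqrt{12n}}$ with one. No simplified correction does better than $\epsilon^2e^{-\pi\sqrt{4n}}$.

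\section{The exceptional tail indices}\label{s.exc}

If $\alpha$ is not $k$-regular, then $f$ has at most $k+1$ branches, and a polynomial of degree $k$ can match the workload transform on all of them. The next result shows that $k$-regularity is necessary for the rate in Theorem~\ref{t.main}.

\begin{proposition}\label{p.exc}
If $\alpha$ is not $k$-regular, then $E^\gamma_{k,n}(\epsilon)\le\epsilon^{k+1}e^{-cn/\log n}$ for all large $n$, uniformly in $\epsilon$.
\end{proposition}
\begin{proof} See Appendix~\ref{a.B}. \end{proof}

\begin{remark}
The numerical study of \cite{VAVZ} uses, in place of a Pareto law, a distribution of Abate and Whitt \cite{AW}, chosen because the workload is then explicit. It has $f(s)=\kappa/((\kappa+\sqrt s)(1+\sqrt s))$, which corresponds to the exceptional index $\alpha=1/2$. Here
\[
\sqrt s=\frac{\kappa+s}{1+\kappa}-\frac{(\kappa^2-s)(1-s)}{\kappa(1+\kappa)}f(s).
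\]
By \eqref{e.PK}, $\widetilde w_\epsilon$ is a real rational function of $\sqrt s$ of bounded degree. Rationalizing its denominator shows that it is affine in $f$ with coefficients rational in $s$. Hence $\psi_\epsilon$ itself lies in the class $\A_{1,n}$ built from this $f$, with $n$ independent of $\epsilon$. For that test distribution the best corrected phase-type approximation has no error at all, so it cannot reveal the limitations found here.
\end{remark}

\section{Conclusions}\label{s.con}

For a Pareto component with $k$-regular $\alpha$, the order $\epsilon^{k+1}$ of the truncated perturbation series cannot be improved with a bounded number of phases. Additional phases reduce the error at a root-exponential rate, whose constant we have found exactly. For odd $k$ this rate requires poles in the right half-plane, which the simplified approximation excludes. Our results are asymptotic in $n$, and we have not studied the numerical stability of the construction. We leave open the exact rate in the simplified class, as well as the case of lognormal or Weibull components.

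\appendix
\section{Results on approximation near a branch point}\label{a.A}

We write $s=e^z$ and $z=x+iy$, and we put
\[
\nu_k=\tfrac12\pi^2(k+1)(k+2).
\]
For a polynomial $Q\not\equiv0$ of degree at most $n$, let $M(x)=\log\max_{|s|=e^x}|Q(s)|$. By the three circles theorem, $M$ is convex, and its slopes lie in $[0,n]$.

We also use the following case of the two-constants theorem \cite{Ransford}. For $Y\ge1$ there is $\vartheta\in(0,1)$ such that every $F$ analytic on $|z-z_0|\le2Y$ satisfies
\begin{equation}\label{e.two}
\max_{|z-z_0|\le Y}|F|\le\Big(\max_{-1\le u\le1}|F(z_0+u)|\Big)^{\vartheta}\Big(\max_{|z-z_0|\le2Y}|F|\Big)^{1-\vartheta}.
\end{equation}

\subsection{The lower bound}

Let $\Sigma_n=\{s:0<|s|\le1/n,\ |\arg s|\le\pi/2-1/n\}$.

\begin{proposition}\label{p.low}
Let $\alpha$ be $k$-regular, let $\R$ be any function with property (b) of Lemma~\ref{l.dec}, and let $H>\sqrt{2\nu_k\beta}$. For large $n$ there are no real polynomials $Q\not\equiv0,P_0,\dots,P_k$ of degree at most $n$ with
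\begin{equation}\label{e.hyp}
\Big|Q(s)\R(s,f(s))-\sum_{j=0}^kP_j(s)f(s)^j\Big|\le e^{-H\sqrt n}|s|^\gamma|Q(s)|,\qquad s\in\Sigma_n .
\end{equation}
If $k$ is odd and $Q$ is required to have no zeros in $\Re s>0$, the same holds for $H>\sqrt{2\nu_{k-1}\beta}$. The threshold for $n$ depends on $\R$ only through the constants in (b).
\end{proposition}

\begin{proof}
Let $\nu=\nu_k$ in the first case and $\nu=\nu_{k-1}$ in the second. Fix $H'\in(\sqrt{2\nu\beta},H)$ and a small $\eta>0$. Put
\[
\theta=\frac\pi2-\frac1n,\quad X=\frac{H'\sqrt n}{\beta},\quad\sigma(x)=\frac{\beta(x+X)}{\nu},\quad\ell=\eta\sqrt n,\quad I=[-X+3\ell,-3\ell].
\]
Since $\int_{-X}^0\sigma=H'^2n/(2\nu\beta)$, for all small $\eta$ we have
\begin{equation}\label{e.mass}
\int_I\sigma\ge(1+2\eta)n .
\end{equation}
We assume \eqref{e.hyp} and show that, for large $n$,
\begin{equation}\label{e.goal}
H\sqrt n\le\beta X+C\ell .
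\end{equation}
No constant $C$ in this proof depends on $\eta$. As $\beta X=H'\sqrt n$, this is a contradiction when $\eta$ is small.

\emph{Step 1: a divided difference.} We evaluate the branches of $f$ only at points with $-X\le x\le-\ell$ and $|y|\le C$. There $e^z\to0$ and $f_0(z),\dots,f_{k+1}(z)\to1$ uniformly as $n\to\infty$. By \eqref{e.jump} and $k$-regularity, these $k+2$ numbers are at mutual distance at least $ce^{\alpha x}$. Put
\[
F(z)=\sum_{j=0}^kP_j(e^z)f_0(z)^j,\qquad\Lambda(z)=Q(e^z)\R(e^z,f_0(z))-F(z).
\]
A divided difference at $k+2$ nodes annihilates polynomials of degree $k$. Therefore
\[
\sum_{m=0}^{k+1}\frac{\Lambda(z+2\pi im)}{\prod_{l\ne m}(f_m(z)-f_l(z))}=\frac{Q(e^z)}{2\pi i}\oint_{|\zeta-1|=b}\frac{\R(e^z,\zeta)\,d\zeta}{\prod_{m=0}^{k+1}(\zeta-f_m(z))}.
\]
The factor multiplying $Q(e^z)$ is $\partial_\zeta^{k+1}\R(0,1)/(k+1)!+o(1)$, which is bounded away from zero. Hence there are analytic functions $B_m$ with
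\begin{equation}\label{e.dd}
Q(e^z)=\sum_{m=0}^{k+1}B_m(z)\Lambda(z+2\pi im),\qquad|B_m(z)|\le Ce^{-(k+1)\alpha x}.
\end{equation}

\emph{Step 2: crude bounds.} Since $Q$ is real, $q(x)=\log|Q(e^{x\pm i\theta})|$ does not depend on the sign. We claim that, for $x$ within distance $3\ell/2$ of $I$ and $|y|\le C$,
\begin{equation}\label{e.crude}
|\Lambda(x+iy)|\le e^{M(x)+Cn},\qquad M(x)\le\max_{-1\le u\le1}q(x+u)+Cn .
\end{equation}
Let $P^*=\max_j\max_{|s|=e^x}|P_j(s)|$, $z_0=x+i\theta$ and $Y=2\pi(k+1)$. Lagrange interpolation at $k+1$ consecutive branches recovers the $P_j$ from $F$. Since $|x|\le X$, it gives $P^*\le e^{Cn}\max_{|z-z_0|\le Y}|F|$. Since the $P_j$ have degree at most $n$, we also have $\max_{|z-z_0|\le2Y}|F|\le e^{Cn}P^*$. Now \eqref{e.two} yields
\[
P^*\le e^{Cn}\max_{-1\le u\le1}|F(z_0+u)|.
\]
On this segment $|F|\le C|Q|\le Ce^{M(x)+n}$ by \eqref{e.hyp}, which proves the first claim. The second follows from \eqref{e.two} applied to $Q(e^z)$.

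\emph{Step 3: choice of a scale in the first case.} Let $\phi$ be a convex $C^1$ function with $\phi''=\sigma$ on $I$, with $\phi''=0$ off $I$, and with slope $-\eta n$ to the left of $I$. By \eqref{e.mass}, its slope to the right of $I$ is at least $(1+\eta)n$. Also $|\phi'|\le Cn$.

Let $x$ lie outside $I$, and let $x_1$ be the nearer endpoint. The slopes of $M$ lie in $[0,n]$, so
\[
q(x)-\phi(x)\le M(x_1)-\phi(x_1)-\eta n|x-x_1|.
\]
By \eqref{e.crude}, $q-\phi\ge M(x_1)-\phi(x_1)-Cn$ at some point near $x_1$. Thus $q-\phi$ attains its maximum over $\mathbb R$ at a point $x_0$ within distance $C/\eta$ of $I$. With $a=\phi'(x_0)$ and $\sigma_0=\sigma(x_0+\ell+1)$, we obtain
\begin{equation}\label{e.touch}
q(x_0+u)\le q(x_0)+au+\tfrac12\sigma_0u^2,\qquad|u|\le\ell+1 .
\end{equation}

\emph{Step 4: conclusion in the first case.} Put $\sigma_1=\sigma_0+\ell$. Apply the mean value property to the entire function $\zeta\mapsto e^{-a\zeta}Q(e^{x_0+i\theta+\zeta})$, with the radial weight $e^{-\sigma_1|\zeta|^2/2}$ on the disc $|\zeta|\le\ell$. Writing $\zeta=u+i\xi$, we get
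\begin{equation}\label{e.mean}
\frac c{\sigma_1}e^{q(x_0)}\le\int_{-\ell}^{\ell}|\mathcal J(\xi)|e^{-\sigma_1\xi^2/2}d\xi,\qquad
\mathcal J(\xi)=\int_{-h}^hQ(e^{x_0+u+iy})e^{-au-\sigma_1u^2/2}du .
\end{equation}
Here $h=\sqrt{\ell^2-\xi^2}$, and $y$ is any number congruent to $\theta+\xi$ modulo $2\pi$. We choose it with $|y+\pi(k+1)|\le\pi$. Every odd multiple of $\pi/2$ is at distance $\pi/2$ from $2\pi\mathbb Z$, so
\[
|y+\pi(k+1)|\le\pi/2+\min(|\xi|,\pi/2)+1/n .
\]
For $0\le m\le k+1$ we have $|y+2\pi m|\le\pi(k+1)+|y+\pi(k+1)|$. Hence there is $v_m$ with $y+2\pi m+v_m=\pm\theta$ and
\[
|v_m|\le\pi(k+1)+\min(|\xi|,\pi/2)+2/n .
\]
This gives the inequality that produces the constant:
\begin{equation}\label{e.key}
v_m^2-\xi^2\le\pi^2(k+1)^2+\pi^2(k+1)+C/n=2\nu_k+C/n .
\end{equation}

Insert \eqref{e.dd} into $\mathcal J(\xi)$. In the $m$th term, replace $[-h,h]$ by the other three sides of the rectangle that it forms with $[-h,h]+iv_m$. On the horizontal side, $\Lambda$ is evaluated at imaginary part $\pm\theta$, where \eqref{e.hyp} applies. By \eqref{e.touch}, this side contributes at most
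\[
C\ell\exp\big(q(x_0)-H\sqrt n+\beta(\ell-x_0)+\tfrac12\sigma_1v_m^2\big).
\]
By \eqref{e.crude} and \eqref{e.touch}, on the vertical sides $|\Lambda|\le\exp(q(x_0)\pm ah+\frac12\sigma_0h^2+Cn)$. They therefore contribute at most $\exp(q(x_0)+Cn-\ell h^2/2)$. We substitute these bounds in \eqref{e.mean} and use \eqref{e.key}, $\sigma_1\ge\ell$ and $h^2+\xi^2=\ell^2$. The result is
\[
c/\sigma_1\le C\ell^2\exp\big(-H\sqrt n+\beta(\ell-x_0)+\nu_k\sigma_1\big)+\exp(Cn-\ell^3/2).
\]
The last term is negligible, because $\ell^3=\eta^3n^{3/2}$ and $\sigma_1\le C\sqrt n$. Since $\nu_k\sigma_1-\beta x_0\le\beta X+C\ell$, we obtain \eqref{e.goal}.

\emph{Step 5: a test function for the second case.} Now $k$ is odd and $Q$ has no zeros in $\Re s>0$. After a change of sign its coefficients are non-negative, so $M(x)=\log Q(e^x)$. If $|\arg s|\le\theta$, every zero $\zeta$ satisfies $|s-\zeta|\ge(c/n)(|s|+|\zeta|)$. Hence $\log|Q(e^z)|$ is harmonic on $|y|\le\theta$, and there it lies between $M(x)-Cn\log n$ and $M(x)$.

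Put $h=\pi(k+1)-\theta$. Start a planar Brownian motion at height $v$, and let $\Xi_v$ be its horizontal displacement when it leaves the strip $|y|<h$. Then $U(x,v)=\ex\,q(x+\Xi_v)$ is harmonic in the strip, is even in $v$, and has the real-analytic boundary values $q$. So there is a function $W$, analytic on the closed strip and positive on $\mathbb R$, with $|W(x+iv)|=e^{-U(x,v)}$. Jensen's inequality gives $U(x,v)\ge M(x)-Cn\log n$.

For $|v|\le h-\theta$ write $\Xi_v=\Xi'+\Xi''$, where $\Xi'$ is the displacement until the height has changed by $\theta$. By reflection symmetry, $\Xi'$ is independent of the sign of this change. By the strong Markov property it is therefore independent of $\Xi''$. Harmonicity gives $\ex\,q(x+\Xi')=M(x)$. As $\Xi''$ is symmetric,
\begin{equation}\label{e.U}
U(x,v)=\ex\,M(x+\Xi'')\ge M(x),\qquad|v|\le h-\theta .
\end{equation}
For $v=0$ the variance of $\Xi''$ is $h^2-\theta^2$. Thus $D(x)=U(x,0)-M(x)$ is non-negative, and
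\[
\int_{\mathbb R}D=\tfrac12(h^2-\theta^2)\int_{\mathbb R}M''\le\nu_{k-1}n+C .
\]
By \eqref{e.mass} there is $x_0\in I$ with $\int_{-1/2}^{1/2}D(x_0+u)\,du\le\nu_{k-1}\sigma(x_0)=\beta(x_0+X)$.

\emph{Step 6: conclusion in the second case.} Consider
\[
\mathcal J=\int_{-\ell}^\ell Q(e^{x_0+u})W(x_0+u)e^{-\ell u^2}du .
\]
The integrand equals $\exp(-D(x_0+u)-\ell u^2)$. Jensen's inequality on $[-\frac12,\frac12]$ gives $\mathcal J\ge e^{-\beta(x_0+X)-\ell}$.

Since $k+1$ is even, we may insert \eqref{e.dd} with $z=x_0+u-i\pi(k+1)$. We shift the paths as in Step~4. For $m=0$ and $m=k+1$ we shift by $ih$ and $-ih$. Then $\Lambda$ is evaluated at imaginary part $\mp\theta$, and $|W|=e^{-q}$. For the other $m$ we shift so that $\Lambda$ is evaluated on the real axis. These shifts have size at most $\pi(k-1)\le h-\theta$, so $|W|\le e^{-M}$ by \eqref{e.U}.

In both situations \eqref{e.hyp} gives $|\Lambda W|\le e^{-H\sqrt n+\gamma x}$ on the horizontal side. On the vertical sides $|\Lambda W|\le e^{Cn\log n}$ by \eqref{e.crude}. Hence
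\[
e^{-\beta(x_0+X)-\ell}\le\mathcal J\le e^{-H\sqrt n-\beta x_0+C\ell}+e^{Cn\log n-\ell^3},
\]
and \eqref{e.goal} follows.
\end{proof}

\subsection{The upper bound}

Let $0<\tau\le\tau_0$ and $\theta\in[\pi/2+\tau/2,\pi/2+\tau]$. In this subsection $c$ and $C$ do not depend on $\tau$, whereas $C_\tau$ may. On $\Con$ we have $\Re s\le-c\tau|s|$. Consequently, if $u(0)=0$,
\begin{equation}\label{e.norm}
\|\Inv u\|_\gamma\le C_\tau\int_{\Con}|u(s)|\max(1,|s|^{-\gamma})\,\frac{|ds|}{|s|}.
\end{equation}
We use the rational cut-off functions $S_\varrho(s)=1/(1+(s/\varrho)^p)$, where $p$ is a positive integer. Suppose that, for some $L\ge1$,
\begin{equation}\label{e.sep}
|1+s^p|\ge L^{-1}\max(1,|s|^p)\qquad\text{on }\Con .
\end{equation}
Then $|S_\varrho|\le L\min(1,|\varrho/s|^p)$ and $|1-S_\varrho|\le L\min(1,|s/\varrho|^p)$ on $\Con$. We first show that the part of $r$ away from the origin needs few phases.

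\begin{lemma}\label{l.outer}
Assume \eqref{e.sep}. Let $0<\varrho\le r_0$, and let $d$ be an integer with $R_0+\gamma\le d\le p$. There is $\varphi\in\A_{0,n'}$ with
\[
n'\le Cd\big(\tau^{-1}\log(1/\varrho)+\log d\big),\qquad
\big\|\Inv[(1-S_\varrho)r]-\varphi\big\|_\gamma\le C_\tau L\varrho^{-\gamma-1}e^{-d/2}.
\]
\end{lemma}

\begin{proof}
In the integral that defines $\Inv$, drop the part $|s|\le\varrho/e$, and replace $1-S_\varrho$ by $1$ on $|s|\ge R_0$. As in \eqref{e.norm}, this costs at most $C_\tau L\varrho^{-\gamma}e^{-p}$. By Lemma~\ref{l.dec}(a), the two unbounded pieces can be deformed into arcs of $|s|=R_0$ and the two sides of $(-\infty,-R_0]$. By Lemma~\ref{l.dec}(c), dropping $(-\infty,-d]$ costs at most $Ce^{-d/2}$.

What remains is $\int e^{st}\mu(ds)$, for a complex measure $\mu$ of total variation at most $CL/\varrho$. Its support can be split into at most $C(\tau^{-1}\log(1/\varrho)+\log d)$ pieces, each contained in a disc $|s-s_j|\le a_j/4$ with $a_j=-\Re s_j\ge c\tau\varrho$. On such a disc,
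\[
\Big|e^{st}-e^{s_jt}\sum_{l<d}\frac{((s-s_j)t)^l}{l!}\Big|\le e^{-a_jt}\sum_{l\ge d}\frac{(a_jt/4)^l}{l!}\le2^{-d}e^{-a_jt/2}\le C_\tau2^{-d}\varrho^{-\gamma}(1+t)^{-\gamma}.
\]
Integrate the Taylor sums against $\mu$ and take the real part. Each disc contributes at most $2d$ phases.
\end{proof}

\begin{proposition}\label{p.up}
Let $\alpha>0$ and $H<\sqrt{2\nu_k\beta}$. Then $E_{k,n}^\gamma(\epsilon)\le\epsilon^{k+1}e^{-H\sqrt n}$ for all large $n$, uniformly in $\epsilon$.
\end{proposition}

\begin{proof}
Fix a small $\tau$, and let $n$ be large in terms of $\tau$. We write $A\lesssim B$ for $A\le e^{C\tau\sqrt n}B$. Put
\[
\kappa=\beta/\nu_k,\quad X=\sqrt{2n/\kappa},\quad\phi(z)=\kappa(z+X)^3/6,\quad\sigma=\phi'',\quad\ell=\tau^2\sqrt n,\quad I=[-X+\ell,-\ell].
\]
Then $\phi'(0)=n$, $\nu_k\sigma(x)=\beta(x+X)$ and $\beta X=\sqrt{2\nu_k\beta n}$. We construct an approximation with at most $(1+C\tau)n$ phases and error $\lesssim\epsilon^{k+1}e^{-\beta X}$. This suffices, since $\tau$ is arbitrary and the error is monotone in the number of phases.

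\emph{Step 1: reduction to a polynomial.} Choose an integer $K>k$, depending on $\tau$ but not on $n$, with $(K\alpha_0-\gamma)\ell\ge\beta X$. In particular $K\alpha_0\ge(k+1)\alpha$. Expand $\R$ in powers of $s$ and $\zeta-f^\circ(s)$, and keep the terms of degree at most $K$ in each. Let $\Pi_0(s,\zeta)$ collect those of degree at most $k$ in $\zeta-f^\circ(s)$, and let $\Pi_1(s,\zeta)$ collect the others. When no arguments are shown, they are $(s,f(s))$. By Lemmas~\ref{l.f} and~\ref{l.dec}(b), for $|s|\le e^{-\ell}$,
\begin{equation}\label{e.taylor}
|r-\Pi_0|\le C_\tau|s|^{(k+1)\alpha-\tau},\qquad|r-\Pi_0-\Pi_1|\le C_\tau|s|^{K\alpha_0}\le C_\tau e^{-\beta X}|s|^\gamma .
\end{equation}

\emph{Step 2: averaging over the branches.} For $m\in\mathbb Z$, let $L_m(z,\zeta)$ be the remainder of $\Pi_1(e^z,\zeta)$ on division by $\prod_{l=m}^{m+k}(\zeta-f_l(z))$. It has degree at most $k$ in $\zeta$. The coefficients of the remainder and of the quotient are polynomials in $e^z$ and the nodes. For $x\le0$ and $|y|\le\pi$, equation \eqref{e.jump} gives $|f_l-f_0|\le C|l|e^{\alpha x}$. Hence these coefficients are at most $C_\tau(1+|m|)^{C_\tau}$ in modulus, and
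\begin{equation}\label{e.interp}
|\Pi_1-L_m(z,f_0(z))|\le C_\tau(1+|m|)^{C_\tau}e^{(k+1)\alpha x}.
\end{equation}
The left side vanishes for $-k\le m\le0$, because $f_0$ is then a node.

As weights we take $g_m(z)=\exp\phi(z+i\pi(2m+k))$. They satisfy
\[
|g_m(z)|=\exp\big(\phi(x)-\tfrac12\sigma(x)y_m^2\big),\qquad y_m=y+\pi(2m+k).
\]
Define
\[
\Theta(s)=\sum_{m\in\mathbb Z}g_m(z),\qquad\sum_{j=0}^kA_j(s)\zeta^j=\sum_{m\in\mathbb Z}g_m(z)L_m(z,\zeta).
\]
Replacing $z$ by $z+2\pi i$ shifts $m$ by one. So $\Theta$ and the $A_j$ are single-valued and analytic for $|s|>e^{-X}$. Complex conjugation exchanges $m$ and $-m-k$, so their Laurent coefficients are real. For $-X+1\le x\le0$ we have $\sigma\ge\kappa$, and these functions are bounded by $C_\tau e^{\phi(x)}$.

Now let $x\in I$ and $\pi/2\le|y|\le\theta_1$, where $\theta_1=\pi/2+\tau$. One of the $|y_m|$ is at most $\theta_1$, and all others are at least $2\pi-\theta_1$. Those with $m\notin[-k,0]$ are at least $\pi(k+2)-\theta_1$. Since $\sigma\ge\kappa\ell$ is large, this and \eqref{e.interp} give
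\begin{equation}\label{e.theta}
|\Theta|\ge\tfrac12e^{\phi(x)-\sigma\theta_1^2/2},\qquad
\Big|\Theta\Pi_1-\sum_jA_jf^j\Big|\le C_\tau e^{\phi(x)+(k+1)\alpha x-\sigma(\pi(k+2)-\theta_1)^2/2}.
\end{equation}
We have $\frac12[(\pi(k+2)-\theta_1)^2-\theta_1^2]=\nu_k-\pi(k+2)\tau$ and $\sigma\le C\sqrt n$. The second bound divided by the first is therefore $\lesssim e^{(k+1)\alpha x-\nu_k\sigma(x)}=e^{-\beta X}|s|^\gamma$.

\emph{Step 3: truncation to polynomials.} Let $Q$ and $P_j$ consist of the powers $s^0,\dots,s^n$ in the Laurent series of $\Theta$ and $A_j$. Let $x\in I$. By Cauchy's estimate on $|s|=e^{-X+1}$, the omitted negative powers sum to at most $C_\tau$. By Cauchy's estimate on $|s|=1$, the omitted positive powers sum to at most $C_\tau e^{\phi(0)+nx}$. Moreover,
\[
\phi(x)\ge\kappa\ell^3/6,\qquad\phi(x)-\phi(0)-nx=\kappa x^2(3X+x)/6\ge\kappa\ell^3/6 .
\]
So the truncation errors are at most $C_\tau e^{\phi(x)-\kappa\ell^3/6}$. They are negligible in \eqref{e.theta}, because $\ell^3=\tau^6n^{3/2}$. Put $\hat r=\sum_jP_jf^j/Q$. Together with \eqref{e.taylor}, we get
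\begin{equation}\label{e.good}
|r-\Pi_0-\hat r|\lesssim e^{-\beta X}|s|^\gamma,\qquad x\in I,\quad\pi/2\le|y|\le\theta_1 .
\end{equation}

\emph{Step 4: a crude bound outside $I$.} By \eqref{e.theta} and Step~3, $|M-\phi|\le C\sqrt n$ on $I$. Compare $M$ with $\phi$ on a unit interval at each end of $I$. By convexity, the slopes of $M$ are at most $C\tau^2n$ to the left of $I$ and at least $n-C\tau^2n$ to the right of $I$. The $P_j$ have degree at most $n$ and are bounded by $C_\tau e^{\phi(x)}$ for $x\in I$. With $\delta(x)=\operatorname{dist}(x,I)$, it follows that
\[
|P_j(s)|\le\exp\big(M(x)+C\sqrt n+C\tau^2n\,\delta(x)\big),\qquad s\ne0 .
\]

Let $p=\lceil\tau n\rceil$. Choose $\theta\in[\pi/2+\tau/2,\theta_1]$ at distance at least $n^{-2}$ from the arguments of all non-zero roots of the real polynomial $Q(s)(1+s^p)$. This is possible because there are at most $2n$ roots. Then \eqref{e.sep} holds with $L=Cn^2$. On $\Con$, every zero $\zeta$ of $Q$ satisfies $|s-\zeta|\ge cn^{-2}(|s|+|\zeta|)$, so $|Q(s)|\ge(cn^{-2})^ne^{M(x)}$. Hence
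\begin{equation}\label{e.out}
|P_j(s)/Q(s)|\le\exp\big(Cn\log n+C\tau^2n\,\delta(x)\big)\qquad\text{on }\Con .
\end{equation}

\emph{Step 5: the approximation.} Put $\varrho_-=e^{-X+2\ell}$, $\varrho_+=e^{-2\ell}$, $S_\pm=S_{\varrho_\pm}$ and
\[
u=S_+\big(\Pi_0+(1-S_-)\hat r\big).
\]
Then $r=u+\Delta_1+\Delta_2+(1-S_+)r$, where
\[
\Delta_1=S_+S_-(r-\Pi_0),\qquad\Delta_2=S_+(1-S_-)(r-\Pi_0-\hat r).
\]
On $\Con$, the factor $1-S_-$ to the left of $I$ and the factor $S_+$ to the right of $I$ are at most $Le^{-p(\ell+\delta(x))}$ in modulus. We have $p\ell\ge\tau^3n^{3/2}$, and $p\ge4C\tau^2n$ for small $\tau$. So these factors dominate the growth in \eqref{e.out}, the polynomial growth of $\Pi_0$, and the weight in \eqref{e.norm}.

This has two consequences. First, the rational coefficients of $u$ are bounded on $\Con$, so $\Inv u\in\A_{k,n+2p}$ by Lemma~\ref{l.inv}. Second, $\Delta_2$ outside $I$ and $\Delta_1$ to the right of $I$ contribute at most $e^{-n}$ to \eqref{e.norm}.

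On $I$, the contribution of $\Delta_2$ is $\lesssim e^{-\beta X}$ by \eqref{e.good}. By \eqref{e.taylor}, the remaining contribution of $\Delta_1$ is at most
\[
C_\tau L^2\int_0^\infty\min\big(1,(\varrho_-/v)^p\big)\,v^{\beta-\tau-1}dv\le C_\tau L^2\varrho_-^{\beta-\tau}\lesssim e^{-\beta X}.
\]
Finally, apply Lemma~\ref{l.outer} with $\varrho=\varrho_+$ and $d=\lceil2\beta X\rceil$. It gives $\varphi\in\A_{0,n'}$ with $n'\le C\tau n$ and $\|\Inv[(1-S_+)r]-\varphi\|_\gamma\lesssim e^{-\beta X}$.

By Lemmas~\ref{l.dec} and~\ref{l.inv}, $\psi_\epsilon=\Inv T+\epsilon^{k+1}\Inv r$ and $\Inv T\in\A_{k,n_0}$. Thus $\Inv T+\epsilon^{k+1}(\Inv u+\varphi)$ is the required approximation.
\end{proof}

\section{Proofs}\label{a.B}

\begin{proof}[Proof of Lemma~\ref{l.f}]
The function $(1+t)^{-\alpha}$ is a gamma mixture of exponentials, so
\[
f(s)=\frac1{\Gamma(\alpha)}\int_0^\infty\frac{v^\alpha e^{-v}}{s+v}\,dv .
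\]
For $\pm\Im s\ge0$, rotate the path to $\arg v=\pm\pi/4$, on which $|s+v|\ge c(|s|+|v|)$. This gives the bound on $|f|$. With $m=\lceil\alpha\rceil$, insert
\[
\frac{v^\alpha}{s+v}=\sum_{j<m}(-s)^jv^{\alpha-1-j}+\frac{(-s)^mv^{\alpha-m}}{s+v}.
\]
The sum gives $f^\circ$. Since $-1<\alpha-m\le0$, the last term contributes $O(|s|^\alpha\log(1/|s|))$. The bound on $|f-1|$ follows.

The rotated integrals continue $f$ across the negative axis from both sides. By the residue theorem, $f(-x+i0)-f(-x-i0)=-2\pi i\,x^\alpha e^{-x}/\Gamma(\alpha)$. This is \eqref{e.jump} with $m=0$ near the line $\Im z=-\pi$. That relation then continues $f_0$ to the whole plane.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.dec}]
Put $h(s,\zeta)=(1-\epsilon)\mu_p\widetilde F_p^e(s)+\epsilon\mu_h\zeta$ and
\[
\mathbf M=\bD+s(\bI-h\bD^{(2)}),\qquad\bN(s,\zeta)=s\mathbf M^{-1},\qquad\mathbf K(s)=\mu_h\bN(s,0)\bD^{(2)} .
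\]
Since $\widetilde G_\epsilon(s)=1-sh(s,f(s))$, formula \eqref{e.PK} reads $\widetilde w_\epsilon(s)=\by\bN(s,f(s))\bom$. The resolvent identity is $\bN(s,\zeta)=\bN(s,0)+\epsilon\zeta\mathbf K(s)\bN(s,\zeta)$. Iterating it gives the decomposition, with
\[
T_j=\epsilon^j\by\mathbf K^j\bN(s,0)\bom,\qquad\R=\zeta^{k+1}\by\mathbf K^{k+1}\bN(s,\zeta)\bom .
\]
The degrees of these functions and the entries of $\by$ are bounded uniformly in $\epsilon$. It remains to bound $\bN$ in three regions. Each bound is uniform over the compact set $0\le\epsilon\le\epsilon_0$.

Near the origin, write $\bN=\operatorname{adj}\mathbf M/(s^{-1}\det\mathbf M)$. The denominator is a polynomial in $s$ and $h$. Irreducibility gives $\operatorname{adj}\bD=a\,\be\bpi$ with $a\ne0$, so by Jacobi's formula the denominator equals $a(1-\lambda h)$ at $s=0$. We have $\lambda h(0,0)\le\lambda h(0,1)=\rho_\epsilon<1$. Hence $\bN$ is analytic and bounded near $(0,0)$ and near $(0,1)$. Moreover,
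\[
\by\bN(0,\zeta)\bom=\frac{1-\rho_\epsilon}{1-\rho_\epsilon-\epsilon\lambda\mu_h(\zeta-1)},\qquad
\partial_\zeta^{k+1}\R(0,1)=(k+1)!\Big(\frac{\lambda\mu_h}{1-\rho_\epsilon}\Big)^{k+1}.
\]
This proves (b).

For large $|s|$ and small $|\zeta|$, the matrix $\bN=(\bI+\bD/s-h\bD^{(2)})^{-1}$ is analytic and bounded. As $f(s)\to1$ at the origin and $f(s)\to0$ at infinity, we can choose $r_0$ and $R_0$ so that (a) holds for $|s|\le r_0$ and $|s|\ge R_0$. We can also ensure that $\R$ is Lipschitz in $\zeta$ there. Then (c) follows from the jump of $f$.

For $s\ne0$ on the imaginary axis and $\zeta\in\{0,f(s)\}$, we have $\mathbf M=s\bI+\bD^{(1)}+g\bD^{(2)}$. Here $g$ is $(1-\epsilon)\widetilde F_p(s)+\epsilon$ or $\widetilde G_\epsilon(s)$, so $|g|\le1$. Since
\[
|s+d^{(1)}_{ii}|>|d^{(1)}_{ii}|=\sum_{j\ne i}d^{(1)}_{ij}+\sum_jd^{(2)}_{ij},
\]
this matrix is strictly diagonally dominant and hence invertible. By compactness, its inverse is bounded near the part of the axis where $r_0\le|s|\le R_0$. This determines $\tau_0$ and completes (a).
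\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.inv}]
Let $v(s)=(u(0)-u(s))/s$. By Fubini's theorem, the Laplace transform of $\Inv u$ at $z$, $\Re z>0$, converges absolutely and equals $\frac1{2\pi i}\int_{\Con}v(s)(z-s)^{-1}ds$. In the sector $|\arg s|\le\theta$ we have $v=O(|s|^{\alpha_0-1})$ at the origin and $v=O(1/|s|)$ at infinity. Closing the contour in this sector gives $v(z)$ minus the principal parts of $v$ at its poles in the sector.

For $u=\widetilde w_\epsilon$ there are no such poles, because $u$ is an LST in the right half-plane and Lemma~\ref{l.dec}(a) covers the rest of the sector. So $\Inv\widetilde w_\epsilon$ and $\psi_\epsilon$ have the same transform. Both are right-continuous, and therefore they coincide.

In the second case, let $Q$ be the common denominator. The $u_j$ are bounded at infinity, so their numerators have degree at most $\deg Q$. The principal parts sum to $P/Q$, with $P$ real and $\deg P<\deg Q$. Hence $Q\,\Lap\Inv u=Q\,(u(0)-u)-sP$ has the required form.
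\end{proof}

\begin{proof}[Proof of Theorems~\ref{t.main} and~\ref{t.simple}]
The upper bound is Proposition~\ref{p.up}. For the lower bounds we may assume that $\gamma$ is not a positive integer. Indeed, $\|\cdot\|_\gamma$ increases with $\gamma$, and the claimed constants are continuous in $\gamma$.

We first show that for real $g$ with $\|g\|_\gamma<\infty$ there is a real polynomial $P$, of degree at most $\gamma$, such that for every $n'\ge1$
\begin{equation}\label{e.abel}
|\Lap g(s)-P(s)|\le Cn'\|g\|_\gamma|s|^\gamma,\qquad s\in\Sigma_{n'} .
\end{equation}
For $\gamma<1$, take $P=0$ and use $\Re s\ge c|s|/n'$. For $\gamma>1$, let $m=\lfloor\gamma\rfloor$, and obtain $P$ by replacing $e^{-st}$ with its Taylor polynomial of degree $m-1$. The remainder is at most $C\min(|st|^m,|st|^{m-1})$. Its integral against $t^{-\gamma}$ is at most $C|s|^{\gamma-1}$, which gives \eqref{e.abel}.

Now let $\varphi\in\A_{k,n}$ have denominator $Q$, and put $g=\psi_\epsilon-\varphi$. Then $\Lap g=1-T-\epsilon^{k+1}r-\Lap\varphi$. Let $Q_0$ be the least common denominator of the $T_j$, normalized by $Q_0(0)=1$. It has at most $n_0$ zeros, all outside $|s|\le r_0$. So $Q_0(s)\R(s,\zeta)$ has property (b), with constants independent of $\epsilon$.

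Multiply \eqref{e.abel} by $\epsilon^{-k-1}|Q_0Q|$, and take $n'=n+n_0+\lceil\gamma\rceil$. We find real polynomials $P_j$ of degree at most $n'$ with
\begin{equation}\label{e.red}
\Big|Q\,Q_0r-\sum_{j=0}^kP_jf^j\Big|\le Cn'\epsilon^{-k-1}\|g\|_\gamma\,|s|^\gamma|Q|\qquad\text{on }\Sigma_{n'} .
\end{equation}
Proposition~\ref{p.low} gives $Cn'\epsilon^{-k-1}\|g\|_\gamma\ge e^{-H\sqrt{n'}}$ for every $H>\sqrt{2\nu_k\beta}$ and all large $n$. This proves Theorem~\ref{t.main}. The denominator $Q$ has not changed in this reduction, so the second part of Proposition~\ref{p.low} proves Theorem~\ref{t.simple}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.tail}]
The workload is at least the residual service time of the customer in service. Hence
\[
\pr(V_\epsilon>t)\ge\lambda\int_t^\infty(1-G_\epsilon(x))\,dx\ge\epsilon\lambda\mu_h(1+t)^{-\alpha}.
\]
Running the stationary process for one unit of time gives $\pr(V_\epsilon>t,J=i)\ge\pr(V_\epsilon>t+1)\min_j(e^{\bD})_{ji}$. This proves the lower bound.

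For the upper bound we may take $t\ge1$. In $\psi_\epsilon=\Inv\widetilde w_\epsilon$, take $\theta=\pi/2+\tau_0$. Deform the part of $\Con$ inside $|s|\le r_0$ into two arcs of $|s|=r_0$ and the two sides of $[-r_0,0]$. The arcs and the remaining rays contribute at most $Ce^{-ct}$. By Lemma~\ref{l.dec} with $k=0$, the jump of $\widetilde w_\epsilon$ at $-x$ is at most $C\epsilon x^\alpha$. So the segment contributes at most $C\epsilon\int_0^\infty e^{-xt}x^{\alpha-1}dx\le C\epsilon t^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.rel}]
By Lemma~\ref{l.tail}, the relative error of $\varphi$ is at most $C\epsilon^{-1}\|\psi_\epsilon-\varphi\|_\alpha$. The upper bound follows from Proposition~\ref{p.up} with $\gamma=\alpha$ and $\beta=k\alpha$.

Conversely, let $\varphi\in\A_{k,n}$ have relative error $\Delta<\infty$. By Lemma~\ref{l.tail}, we can write $\psi_\epsilon-\varphi=g_1+g_2$, with real functions satisfying $|g_1(t)|\le C\Delta e^{-ct}$ and $\|g_2\|_\alpha\le C\Delta\epsilon$. Fix a non-integer $\gamma<\alpha$ close to $\alpha$, and apply \eqref{e.abel} to $g_2$.

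The function $\Lap g_1$ is analytic and bounded by $C\Delta$ on $|s|\le c/2$. Let $d=\lceil\alpha\rceil+\lceil\log(1/\epsilon)\rceil$. For $|s|\le c/(2e)$, this function differs from its Taylor polynomial of degree $d$ by at most $C\Delta|2s/c|^d\le C\Delta\epsilon|s|^\gamma$. Hence \eqref{e.red} holds with $n'=n+n_0+d$ and with $\Delta\epsilon$ in place of $\|g\|_\gamma$. If $\gamma$ is close enough to $\alpha$, Proposition~\ref{p.low} gives
\[
Cn'\Delta\epsilon^{-k}\ge e^{-(H+\eta/2)\sqrt{n'}}
\]
for all large $n$. As $n'=n+\log(1/\epsilon)+O(1)$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.exc}]
Let $m\in\{2,\dots,k+1\}$ be the reduced denominator of $\alpha$. Then $f_m=f_0$ by \eqref{e.jump}. For small $|s|$, let $\sum_{j<m}A_j\zeta^j$ interpolate $\R(s,\cdot)$ at $f_0(z),\dots,f_{m-1}(z)$. The set of nodes is invariant under $z\mapsto z+2\pi i$, so the $A_j$ are single-valued functions of $s$. They are real for $s>0$. By Hermite's integral formula they are bounded by $C$ on a punctured disc $0<|s|\le r_1$, with $r_1\le r_0$ independent of $\epsilon$. They are therefore analytic on the whole disc, and $r=\sum_jA_jf^j$ there.

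Replace each $A_j$ by its Taylor polynomial of degree $p-1$, and call the result $\Pi$. Take $\tau=\tau_0$. For large $p$ we can choose $\theta\in[\pi/2+\tau/2,\pi/2+\tau]$ with $p\theta\in2\pi\mathbb Z$, so that \eqref{e.sep} holds with $L=1$. Treating $|s|\le r_1/2$ and $|s|>r_1/2$ separately, we find $|r-\Pi|\le C|2s/r_1|^{p-1}$ on $\Con$. With $\varrho=r_1/8$, this gives
\[
|S_\varrho(r-\Pi)|\le C4^{-p}\min\big(|s/\varrho|^{p-1},|\varrho/s|\big).
\]
By \eqref{e.norm}, $\|\Inv[S_\varrho(r-\Pi)]\|_\gamma\le C4^{-p}$. Also $\Inv[S_\varrho\Pi]\in\A_{k,p}$ by Lemma~\ref{l.inv}. Lemma~\ref{l.outer} with $d=p$ approximates $\Inv[(1-S_\varrho)r]$ within $Ce^{-p/2}$, using at most $Cp\log p$ phases. Multiplying by $\epsilon^{k+1}$ and adding $\Inv T$, we obtain an error of at most $C\epsilon^{k+1}e^{-p/2}$ with at most $Cp\log p$ phases. It remains to take $p=\lfloor cn/\log n\rfloor$.
\end{proof}

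\end{document}
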